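# Unlucky Nodes Matter: Limits of Winner-Take-All in ReLU Networks with BatchNorm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-layer ReLU students trained with BatchNorm on Gaussian inputs labeled by a ReLU teacher. Tian, Jiang, Gong and Morcos model BatchNorm as a norm constraint and obtain winner-take-all behavior: lucky nodes converge to the teacher and all other fan-out weights vanish. We show that this conclusion does not extend to BatchNorm with finite batches, however large. For batch size $N$ and any teacher with non-parallel nodes in dimension at least three, we prove the following. (1) The optimal loss is $(\Lambda_{\rm opt}+o(1))/N$ and the optimal loss of students aligned with the teacher is $(\Lambda_{\rm al}+o(1))/N$, with explicit constants $\Lambda_{\rm opt}<\Lambda_{\rm al}$. (2) Every near-optimal student keeps fan-out weight on misaligned nodes, by an amount that does not shrink with $N$. (3) In a wide student, gradient flow started at an exact copy of the teacher loses alignment and never regains it. For orthonormal teachers with overlap $\epsilon$ in high dimension, the ratio $\Lambda_{\rm al}/\Lambda_{\rm opt}$ grows like $\log(1/\epsilon)$. Our lower bounds place no restriction on the width or the weights of the student.

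## 1 Introduction

Teacher-student analysis offers a simple account of what an over-parameterized ReLU network learns. A few lucky nodes converge to the teacher nodes, and the rest are switched off through their fan-out weights. Tian et al. [1] derive this *winner-take-all* behavior for teachers whose nodes have small overlap, and use it to explain flat minima, pruning and lottery tickets. BatchNorm (BN) [2] enters their analysis only through the conservation of filter norms, and they leave its other effects to future work. Does winner-take-all survive when nodes are normalized by the statistics of a finite batch? Does it hold approximately for large batches? Does small overlap help?

In this paper we answer all three questions in the negative. A small example shows why. Let the teacher be a single node $\sigma(e\cdot x)$, and let $z(w)$ be the batch-normalized response of a filter $w$. The student $\sigma(z(e))$ has squared loss $(3/4+o(1))/N$, and no student built from the directions $\pm e$ has a smaller constant. Now take unit vectors $w_1=e,w_2,w_3$ that sum to zero, and consider
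$$\sigma(z(e))-\tfrac16\big(z(w_1)+z(w_2)+z(w_3)\big).$$
The new terms are three always-active ReLU nodes. Under population statistics they cancel exactly, so we call them a *silent group*. Under batch statistics they are divided by slightly different standard deviations, and the remainder cancels part of the noise in the first node. The loss drops to $(23/32+o(1))/N$, while the fan-out weight $1/6$ does not depend on $N$.

Theorem 1 shows that silent groups help for every teacher, and that nothing else improves the leading constant. Theorem 2 shows that misalignment is necessary at every batch size. Theorem 3 treats small overlap, and Theorem 4 treats gradient flow. These results relate to earlier work as follows.

**Specialization.** After [1], Tian [3] proved that student nodes specialize to teacher nodes when gradients are small. Zhou, Ge and Jin [4] proved local convergence to aligned students at any width, for the absolute-value activation. Neither model has batch noise, so an aligned student attains zero loss in both. Known obstructions in such models are spurious local minima [5, 6]. Our obstruction is at the global optimum, so a better initialization or optimizer cannot remove it.

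**Regularization by BatchNorm.** Luo et al. [7] expand the BN loss to first order in $1/N$. They treat different nodes as independent, and their one-node student aligns with its teacher. Our effect comes from the correlation between the noise of different nodes. Wu, Yun and Sra [8] show that mini-batch statistics distort the optimum of linear models. Morcos et al. [9] observe experimentally that BN reduces reliance on single directions. To our knowledge, the optimal BN loss over students of arbitrary width has not been determined before, and no earlier result shows that BN forces misalignment.

**Cancelling nodes.** Collections of nodes that sum to zero are well known; see [10] for the null space of two-layer networks. Without BN they do not affect the loss. With BN they act as control variates. In the example, the three added nodes have fan-out weights of constant size, yet they can be pruned together without changing the function computed at inference time.

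**Techniques.** The first-order expansion in Lemma 4 is in the spirit of [7]. The lower bounds use test functions built from Gaussian integration by parts. The proof of Theorem 4 combines sampling of nodes [11] with a convexity argument from the analysis of wide networks [12].

## 2 Mathematical Framework

**Notation.** Let $d\ge3$, $N\ge4$ and $\sigma(t)=\max(t,0)$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the Frobenius norm of a tensor or the $L^2$ norm of a random variable. The teacher is
$$f^*(x)=c^*+\sum_{i=1}^m v_i^*\,\sigma(w_i^*\cdot x-b_i^*),$$
where $m\geq1$, all $v_i^*\ne0$, and the $w_i^*\in\mathbb R^d$ are pairwise non-parallel unit vectors. A batch consists of independent inputs $x_1,\dots,x_N\sim\mathcal N(0,I_d)$ with mean $\bar x$. For a unit filter $w$, BN produces
$$z(w)=\frac{w\cdot(x_1-\bar x)}{\big(\frac1N\sum_a(w\cdot(x_a-\bar x))^2\big)^{1/2}}$$
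on the first input. A student of width $n$, in the Linear $\to$ BN $\to$ ReLU configuration, outputs
$$F=c_0+\sum_{j=1}^n v_j\,\sigma(z(w_j)-b_j).$$
The BN shift is $-b_j$. The BN gain can be absorbed into the other parameters, so we fix it to $1$.

**Objective.** By symmetry, the expected loss averaged over the batch is
$$J_N(F)=\mathbb E\,(F-f^*(x_1))^2.$$
Replacing $z(w)$ by $w\cdot x_1$ gives the norm-constrained model of [1], which is the case $N=\infty$.

**Alignment.** Let $S^*=\{\pm w_1^*,\dots,\pm w_m^*\}$, and let $\theta_j$ be the angle from $w_j$ to the nearest point of $S^*$. The *misalignment* of the student is
$$D(F)=\sum_j|v_j|\,\theta_j .$$
A student is *aligned* if $D(F)=0$. It may have any number of nodes per teacher direction, with any biases. The conclusion of [1, Theorem 5] implies $D\to0$, and so does many-to-one convergence with bounded weights. Let $J_N^{\rm opt}$ and $J_N^{\rm al}$ be the infima of $J_N$ over all students and over aligned students, of any width. Our question is:

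*Can a student be nearly optimal and nearly aligned at the same time?*

**Silent groups.** Let $h_k$ be the orthonormal Hermite polynomials and $t\sim\mathcal N(0,1)$. For $k\ge0$ define
$$g_k(b)=\mathbb E[t\,\mathbb 1_{t>b}\,h_k(t)],\qquad T_k=\sum_i v_i^*g_k(b_i^*)\,(w_i^*)^{\otimes(k+2)}.$$
These tensors describe how a copy of the teacher responds to errors in the batch covariance. By Parseval's identity, $\sum_k\|T_k\|^2<\infty$. For a set $S$ of unit vectors, put $\mathcal G_0(S)=\{0\}$ and
$$\mathcal G_k(S)=\Big\{\sum_j\lambda_jw_j^{\otimes(k+2)}:\ w_j\in S,\ \sum_j\lambda_jw_j^{\otimes k}=0\Big\},\qquad k\ge1.$$
The constraint says that the group $\sum_j\lambda_j(w_j\cdot x)^k$ is silent. Finally, set
$$\Lambda(S)=\mathbb E|\nabla f^*|^2+\frac12\sum_{k\ge0}\operatorname{dist}\big(T_k,\mathcal G_k(S)\big)^2,\tag{1}$$
and write $\Lambda_{\rm al}=\Lambda(S^*)$ and $\Lambda_{\rm opt}=\Lambda(\mathbb S^{d-1})$.

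**Theorem 1 (The Cost of Alignment).** *For every teacher,*
$$\lim_{N\to\infty}NJ_N^{\rm al}=\Lambda_{\rm al},\qquad\lim_{N\to\infty}NJ_N^{\rm opt}=\Lambda_{\rm opt},\qquad0<\Lambda_{\rm opt}<\Lambda_{\rm al}.$$

All proofs are in the Appendix.

**Two sources of noise.** The first term of (1) comes from the batch mean, and no student can reduce it. The second comes from the batch variances. For $k\ge1$, the space $\mathcal G_k(\mathbb S^{d-1})$ consists of all traceless symmetric tensors of order $k+2$. The removable noise is therefore exactly the traceless part of $T_1,T_2,\dots$.

**Order of limits.** The infimum is taken before the limit in $N$. Widths and weights may grow arbitrarily fast with $N$, so a Taylor expansion of the student cannot prove the lower bounds. We use test functions that are exactly orthogonal to every admissible node at each finite $N$.

## 3 Analysis on the Optimum and the Dynamics

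### 3.1 Effects of the batch size

One might expect good students to become aligned as $N$ grows. They do not.

**Theorem 2 (Misalignment at Every Batch Size).** *For every teacher there are $c>0$ and $N_0$ with the following properties.*

*(a) For every $N\ge4$, every student with $J_N(F)\le J_N^{\rm opt}+c/N$ has $D(F)\ge c$.*

*(b) Suppose the teacher directions are linearly independent, $N\ge N_0$ and $n\ge m+3$. Then every student whose loss is within $c/N$ of the infimum over width $n$ has $D(F)\ge c$.*

Since $J_N^{\rm opt}=\Theta(1/N)$, the tolerance $c/N$ is a fixed relative error. A larger batch reduces the gain from a silent group and the total loss in the same proportion. Part (b) shows that three spare nodes already produce the effect.

### 3.2 Teachers with small overlap

Let the teacher directions be orthonormal, with a common threshold $b\ge0$. Write $\gamma$ for the standard normal density, $p=\mathbb P(t>b)$ and $\kappa=p+b\gamma(b)$. The teacher nodes fire independently, so the small-overlap condition [1, Assumption 3] holds with $\epsilon_d=\epsilon_l=p$.

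**Theorem 3 (Small Overlap Increases the Cost).** *For these teachers, with $m$ and $v^*$ fixed in the limit,*
$$\Lambda_{\rm al}=|v^*|^2\Big(p+\frac\kappa2\Big),\qquad\lim_{d\to\infty}\Lambda_{\rm opt}=|v^*|^2\Big(p+\frac{\gamma(b)^2}2\Big).$$
*The ratio of these two quantities is $(1+o(1))\log(1/p)$ as $p\to0$. Moreover, for each $\delta>0$ there is $N_0$, depending only on $b$ and $\delta$, such that for $N\ge N_0$ every student satisfies*
$$NJ_N(F)\ge|v^*|^2\Big[p+\frac\kappa2\Big(1-\frac{6D(F)}{5|v^*|}\Big)_+^2-\delta\Big].\tag{2}$$

For $b=0,1,2,3$ the ratio is about $1.29$, $1.91$, $3.64$ and $6.38$. By (2), removing most of the variance noise requires misalignment comparable to the norm of the teacher's whole fan-out vector.

### 3.3 Over-parameterization and gradient flow

We now give the student perfect luck. Its output bias and its first $m$ nodes equal those of the teacher. The other $n-m$ nodes have zero fan-out weights, independent uniform directions and independent standard normal biases. All parameters $(c_0,v,w,b)$ follow the gradient flow of $J_N$, and $F_\tau$ is the student at time $\tau$. In the norm-constrained model this initialization has zero loss and never moves.

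**Theorem 4 (Perfect Luck Is Abandoned).** *For every teacher there is $c>0$, and for every $\delta>0$ there is $C$, such that each of the following holds for every $N\ge4$ with probability at least $1-\delta$.*

*(a) If $n\ge CN^3$, then $J_N(F_\tau)\le J_N^{\rm opt}+\delta/N$ and $D(F_\tau)\ge c$ for all $\tau\ge1$.*

*(b) If the teacher directions are linearly independent and $n\ge CN$, then $D(F_\tau)\ge c$ for all $\tau\ge1$.*

The constants may depend on $d$, and the misalignment may be spread over many nodes. The theorem does not contradict [1, Theorem 5], which concerns the norm-constrained dynamics. It shows that, once batch statistics are included, no assumption on teacher overlap or initial closeness can guarantee that conclusion at all widths.

### 3.4 Extension to multi-layer students

Upper layers cannot substitute for misaligned nodes. Take a teacher from Section 3.2 and a student whose first hidden layer uses only directions in $S^*$. Let its output be any function of that layer's activations on the whole batch. The proof of Theorem 3 shows that (2) still holds with $D=0$.

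## 4 Conclusion and Future Work

We determined the optimal BN loss of two-layer students to leading order, with and without alignment. Alignment is always suboptimal, and the misalignment of good students persists as the batch grows. Our analysis assumes Gaussian inputs and places BN before the ReLU. It remains open to treat BN after the ReLU, and to decide whether gradient flow finds silent groups when the width is much smaller than the batch size.

## 5 Appendix: Proofs

### 5.1 Lemmas

For a symmetric tensor $A$ of order $k$, write $A(w)=\langle A,w^{\otimes k}\rangle$. We use three groups of standard facts [13, 14].

**Hermite tensors.** Define the symmetric tensor $H_k(y)$ by $\langle H_k(y),w^{\otimes k}\rangle=h_k(w\cdot y)$ for unit $w$. For standard Gaussian $y$ and symmetric $A,B$,
$$\mathbb E[H_k(y)\mid w\cdot y=t]=h_k(t)w^{\otimes k},\qquad\mathbb E\langle A,H_k\rangle\langle B,H_k\rangle=\langle A,B\rangle,$$
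and different degrees are orthogonal.

**Mehler's formula.** Let $\xi,\xi'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$. Conditioning a function of $\xi'$ on $\xi$ multiplies its degree-$k$ Hermite component by $\rho^k$. In particular, $\mathbb E[\psi(\xi)\varphi(\xi')]=\sum_k\rho^k\langle\psi^{(k)},\varphi^{(k)}\rangle$. For $|\rho|<1$ this operator is compact and maps $L^2$ to continuous functions.

**Spherical harmonics.** The traceless symmetric tensors of order $l$ form an irreducible representation of $O(d)$. Each equals $\int Y(w)w^{\otimes l}dw$ for a spherical harmonic $Y$ of degree $l$, where $dw$ is the uniform probability measure. Their orthogonal complement consists of the $A$ for which $|x|^2$ divides $A(x)$. The traceless parts of $w^{\otimes l}$ and $w'^{\otimes l}$ have inner product $Z_l(w\cdot w')$, where $Z_l$ is the monic Gegenbauer polynomial for $\mathbb S^{d-1}$. For $d\ge3$ and $|\rho|<1$, we have $Z_l(\rho)/Z_l(1)\to0$ as $l\to\infty$. For fixed $l$, we have $Z_l(\rho)\to\rho^l$ as $d\to\infty$.

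We next change coordinates in the batch. Put $\nu=N-1$ and $r=\sqrt{\nu/N}$. Apply to the batch an orthogonal $N\times N$ matrix whose first two rows are $\mathbf 1/\sqrt N$ and $(e_1-\mathbf 1/N)/r$. This gives independent standard Gaussian vectors $\zeta,y_1,\dots,y_\nu$. With $y=y_1$ and $\xi(w)=(w\cdot y_1,\dots,w\cdot y_\nu)$,
$$x_1=ry+\frac{\zeta}{\sqrt N},\qquad z(w)=\sqrt\nu\,\frac{\xi_1(w)}{|\xi(w)|}.$$
Define $\bar f(y)=\mathbb E[f^*(x_1)\mid y]$ and $\Gamma=\sum_{a=2}^\nu(y_ay_a^T-I)$. Then $\zeta,y,\Gamma$ are independent, $\mathbb E\Gamma=0$, and
$$\mathbb E\langle Q,\Gamma\rangle^2=2(\nu-1)\|Q\|^2\quad\text{for every symmetric matrix }Q.\tag{3}$$

**Lemma 1 (Basic Bounds).**

*(a) For every square-integrable function $F$ of $y_1,\dots,y_\nu$, we have $J_N(F)=R_N+\|F-\bar f\|^2$, where $R_N$ does not depend on $F$ and $NR_N\to\mathbb E|\nabla f^*|^2$.*

*(b) The variable $z=z(w)$ is symmetric and independent of $|\xi(w)|$, with $\mathbb Ez^2=1$ and $|z|\le\sqrt\nu$. Its even moments are at most the Gaussian ones, so $\mathbb P(z>B)\le e^{-B^2/2}$ for $B>0$.*

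*(c) $\|z(w)-z(w')\|\le\sqrt2\,\angle(w,w')$.*

*Proof.* (a) The difference $f^*(x_1)-\bar f(y)$ has conditional mean zero given $y_1,\dots,y_\nu$. By Mehler's formula its squared norm is $R_N=\sum_k(1-r^{2k})\|f^{*(k)}\|^2$. The factor $N(1-r^{2k})$ is at most $k$ and tends to $k$. Also $\sum_kk\|f^{*(k)}\|^2=\mathbb E|\nabla f^*|^2$, so dominated convergence applies.

(b) The vector $\xi/|\xi|$ is uniform on the sphere and independent of $|\xi|$. Hence $\mathbb E\xi_1^{2k}=\mathbb Ez^{2k}\,\mathbb E(|\xi|^2/\nu)^k\ge\mathbb Ez^{2k}$, with equality for $k=1$.

(c) The derivative of $z$ in a unit direction $u\perp w$ is $\nabla_\xi z\cdot\xi(u)$, and $\xi(u)$ is independent of $\xi=\xi(w)$. Its second moment is
$$\nu\,\mathbb E\frac{1-\xi_1^2/|\xi|^2}{|\xi|^2}=\frac{\nu-1}{\nu-2}\le2.$$
Integrate along a geodesic. ∎

For a polynomial or Lipschitz function $g$ on $\mathbb R$, define
$$\mathcal Lg(\xi)=g(\xi_1)(|\xi|^2-\nu)-\xi_1g'(\xi_1).$$

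**Lemma 2 (Scale Identity).** *Let $\xi\sim\mathcal N(0,I_\nu)$. Suppose $\varphi$ is Lipschitz, or is bounded and locally Lipschitz away from a point $\xi_0$ with $|\nabla\varphi|\le C/|\xi-\xi_0|$. Then*
$$\mathbb E[\mathcal Lg(\xi)\varphi(\xi)]=\mathbb E[g(\xi_1)\,\xi\cdot\nabla\varphi(\xi)].$$
*In particular, $\mathbb E[\mathcal Lg(\xi)\mid\xi/|\xi|]=0$.*

*Proof.* If $\gamma_\nu$ is the Gaussian density, then $\operatorname{div}(g(\xi_1)\xi\gamma_\nu)=-(\mathcal Lg)\gamma_\nu$. Integrate by parts. The singularity at $\xi_0$ is integrable and gives no boundary term, since $\nu\ge3$. Smooth functions of $\xi/|\xi|$ satisfy $\xi\cdot\nabla\varphi=0$, which gives the last claim. ∎

**Lemma 3 (Lower Bound).** *Let $S$ be $S^*$ or $\mathbb S^{d-1}$, and put $D_S(F)=\sum_j|v_j|\angle(w_j,S)$. For each $\delta>0$ there are $c>0$ and $N_0$ such that $NJ_N(F)\ge\Lambda(S)-\delta$ whenever $N\ge N_0$ and $D_S(F)\le c$.*

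*Proof.* Let $A_k$ be the component of $T_k$ orthogonal to $\mathcal G_k(S)$. Choose $K$ so that $s=\sum_{k\le K}\|A_k\|^2$ is within $\delta$ of the full sum. If $s=0$, Lemma 1(a) suffices, so assume $s>0$.

Let $k\ge1$. For $w_j\in S$, orthogonality says that $\sum_j\lambda_jw_j^{\otimes k}=0$ implies $\sum_j\lambda_jA_k(w_j)=0$. So $w^{\otimes k}\mapsto A_k(w)$ extends from $w\in S$ to a linear functional. That is, there is a symmetric tensor $B_k$ of order $k$ with $B_k(w)=A_k(w)$ on $S$. Put $B_0=0$ and $\alpha_k=\sqrt{(k+1)(k+2)}$, and define
$$Q(y)=\sum_{k\le K}A_k\cdot H_k(y),\qquad q(y)=\sum_{k\le K}\Big(\alpha_k\langle A_k,H_{k+2}(y)\rangle+k\langle B_k,H_k(y)\rangle\Big).$$
Here $A_k\cdot H_k$ contracts $k$ indices and is a symmetric matrix. Neither $Q$ nor $q$ depends on $N$. Our test function is
$$\Psi=\langle Q(y),\Gamma\rangle+q(y).$$
It has mean zero, and by (3), $\|\Psi\|^2=2(\nu-1)s+\|q\|^2$.

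*Correlation with the student.* Fix $w$, and write $\xi=\xi(w)$ and $t=\xi_1$. Given $\xi$, the variables $y$ and $\Gamma$ are independent, and $\mathbb E[\Gamma\mid\xi]=(|\xi|^2-t^2-\nu+1)ww^T$. The Hermite recurrences give
$$(t^2-1)h_k-th_k'=\alpha_kh_{k+2}+kh_k.\tag{4}$$
Combining these facts,
$$\mathbb E[\Psi\mid\xi]=\sum_{k\le K}A_k(w)\,\mathcal Lh_k(\xi)+\sum_{1\le k\le K}k\big(B_k(w)-A_k(w)\big)h_k(t).$$
By Lemma 2, the first sum is orthogonal to $\sigma(z(w)-b)$ for every $b$. In the second sum, each coefficient is a fixed polynomial in $w$ that vanishes on $S$. Moreover $|\mathbb E[h_k(t)\sigma(z-b)]|\le1$ for $k\ge1$, since $\operatorname{Var}\sigma(z-b)\le\operatorname{Var}z=1$. Therefore
$$|\mathbb E[\Psi F]|\le C\,D_S(F),$$
with $C$ independent of $N$ and of the student.

*Correlation with the teacher.* We have $\mathbb E[\Psi\bar f]=\mathbb E[q\bar f]\to\mathbb E[q(y)f^*(y)]$. One-dimensional integration by parts gives
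$$\mathbb E\big[((t^2-1)h_k-th_k')\,\sigma(t-b)\big]=g_k(b).$$
Using (4), $\mathbb Eq=0$ and $B_k(w_i^*)=A_k(w_i^*)$ for $k\ge1$, we obtain
$$\mathbb E[qf^*]=\sum_{k\le K}\sum_iv_i^*g_k(b_i^*)A_k(w_i^*)=\sum_{k\le K}\langle A_k,T_k\rangle=s.$$

By Cauchy–Schwarz,
$$N\|F-\bar f\|^2\ge\frac{(s-o(1)-CD_S(F))_+^2}{2s+o(1)},$$
where the $o(1)$ terms do not depend on $F$. Choose $c$ small and $N_0$ large, and apply Lemma 1(a). ∎

Let $F^\circ=c^*+\sum_iv_i^*\sigma(z(w_i^*)-b_i^*)$ be the student that copies the teacher.

**Lemma 4 (Silent Groups).** *Let $\lambda_1,\dots,\lambda_K$ be finite signed measures on the sphere with $\int w^{\otimes k}d\lambda_k=0$. Put $G_k=\int w^{\otimes(k+2)}d\lambda_k$ for $1\le k\le K$, and $G_k=0$ otherwise. Let*
$$P=\sum_{k=1}^K\frac1{k\sqrt{k!}}\int z(w)^k\,d\lambda_k(w).$$
*Then $NJ_N(F^\circ-P)\to\mathbb E|\nabla f^*|^2+\frac12\sum_{k\ge0}\|T_k-G_k\|^2$.*

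*Proof.* Let $t=w\cdot y$. Then $z(w)=t(1+u)^{-1/2}$, where $u=|\xi|^2/\nu-1=(t^2-1+w^T\Gamma w)/\nu$. In each fixed $L^\ell$ we have $u=O(N^{-1/2})$, and $(1+u)^{-1/2}$ is bounded for large $N$. So in each fixed $L^\ell$,
$$z(w)-t=-\frac{t\,w^T\Gamma w}{2N}+O(1/N),\qquad w\cdot x_1-t=\frac{w\cdot\zeta}{\sqrt N}+O(1/N).$$
If $h$ is a polynomial or a shifted ReLU, it follows that in $L^2$,
$$h(z(w))-h(w\cdot x_1)=-h'(t)\Big(\frac{w\cdot\zeta}{\sqrt N}+\frac{t\,w^T\Gamma w}{2N}\Big)+o(N^{-1/2}).\tag{5}$$
For the ReLU, the Taylor remainder at an increment $\Delta$ is at most $|\Delta|\mathbb 1_{|t-b|\le|\Delta|}$, which is $o(N^{-1/2})$ in $L^2$ by Hölder's inequality. By rotation invariance, (5) is uniform in $w$.

The polynomials $\int(w\cdot x)^kd\lambda_k$ vanish identically, and so do their gradients. Summing and integrating (5) therefore gives
$$F^\circ-P-f^*(x_1)=-\frac{\nabla f^*(y)\cdot\zeta}{\sqrt N}-\frac{\langle M(y),\Gamma\rangle}{2N}+o(N^{-1/2}),$$
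where
$$M(y)=\sum_iv_i^*(w_i^*\cdot y)\mathbb 1_{w_i^*\cdot y>b_i^*}\,w_i^*w_i^{*T}-\sum_k\int\frac{(w\cdot y)^k}{\sqrt{k!}}ww^Td\lambda_k.$$
We may replace $(w\cdot y)^k/\sqrt{k!}$ by $h_k(w\cdot y)$. Indeed, the difference involves only $\int w^{\otimes l}d\lambda_k$ for $l=k,k-2,\dots$, and these vanish by taking traces of the hypothesis. Hence $M=\sum_k(T_k-G_k)\cdot H_k$ and $\mathbb E\|M\|^2=\sum_k\|T_k-G_k\|^2$. Independence of $\zeta,y,\Gamma$ and (3) finish the proof. ∎

In the example of Section 1, $\mathbb E|\nabla f^*|^2=\sum_k\|T_k\|^2=1/2$. The three added nodes replace $\|T_1\|^2=1/4$ by $\|T_1-G_1\|^2=3/16$, which gives the constants $3/4$ and $23/32$.

### 5.2 Theorem 1

*Proof.* Lemma 3 gives both lower bounds. For the upper bounds, let $G_k$ be the projection of $T_k$ onto $\mathcal G_k(S)$ for $1\le k\le K$, and represent it by a finitely supported measure $\lambda_k$ on $S$. Since $|z|\le\sqrt\nu$, piecewise linear interpolation shows that $z(w)^k$ is a uniform limit of students that use only the direction $w$. So the infimum over students with directions in $S$ is at most $J_N(F^\circ-P)$. Apply Lemma 4 and let $K\to\infty$.

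The teacher has a kink, so $\Lambda_{\rm opt}\ge\mathbb E|\nabla f^*|^2>0$. Since $\mathcal G_k(S^*)\subseteq\mathcal G_k(\mathbb S^{d-1})$, it remains to find one $k$ at which the distances in (1) differ.

As $k\to\infty$, the matrices $[(w_i^*\cdot w_j^*)^k]$ and $[Z_{k+2}(w_i^*\cdot w_j^*)/Z_{k+2}(1)]$ tend to the identity. For large $k$, the first limit gives $\mathcal G_k(S^*)=\{0\}$. The second shows that the traceless parts of the $(w_i^*)^{\otimes(k+2)}$ are linearly independent. The function $t\,\mathbb 1_{t>b_1^*}$ is not a polynomial, so $g_k(b_1^*)\ne0$ for infinitely many $k$. For a large such $k$, the traceless part of $T_k$ is nonzero, and the distances differ. ∎

### 5.3 Theorem 2

**Lemma 5 (Gap at Fixed Batch Size).** *$J_N^{\rm opt}<J_N^{\rm al}$ for every $N\ge4$.*

*Proof.* Let $V_i$ be the closed space of mean-zero $L^2$ functions of $z(w_i^*)$. By Mehler's formula, the projection from $V_j$ to $V_i$ is compact for $i\ne j$. The summation map $\bigoplus_iV_i\to L^2$ thus has a Gram operator equal to the identity plus a compact operator, so its range is closed. The closure of the aligned students is therefore $\mathbb R+\sum_iV_i$. The projection of $\bar f$ onto it has the form
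$$\hat F=\mathbb E\bar f+\sum_i\varphi_i(\xi(w_i^*)),$$
where each $\varphi_i$ is a mean-zero function of $\xi_1/|\xi|$.

Suppose $J_N^{\rm opt}=J_N^{\rm al}$. Then $\bar f-\hat F$ is orthogonal to every $L^2$ function of $z(w)$, for every $w$.

*Step 1: every $\varphi_i$ is zero.* Take a unit vector $u\perp w_1^*$ and put $w=w_1^*\cos s+u\sin s$. Expand the identity
$$\mathbb E[(\bar f-\hat F)\,\varphi_1(\xi(w))]=0$$
by Mehler's formula. Each teacher node contributes a power series in $w\cdot w_i^*$ with radius of convergence at least $1/r>1$. Each $\varphi_i$ with $i\ne1$ contributes a series with radius at least $1$, and $|w\cdot w_i^*|<1$ near $s=0$. All these terms are analytic at $s=0$. Hence so is the remaining term $\Phi(\cos s)$, where
$$\Phi(\rho)=\sum_k\|\varphi_1^{(k)}\|^2\rho^k.$$
An even analytic function of $s$ is analytic in $1-\cos s$ near $0$, so $\Phi$ continues analytically through $\rho=1$. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence. The radius of $\Phi$ therefore exceeds $1$.

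It follows that $\varphi_1$ is the image of an $L^2$ function under a Mehler operator with $\rho<1$, so it has a continuous version. A scale-invariant function that is continuous at the origin is constant. Thus $\varphi_1=0$, and the same argument applies to every $i$.

*Step 2: contradiction.* Now $\bar f-\mathbb E\bar f$ is orthogonal to all functions of $z(w)$. Let $\psi(t)=\mathbb E[\bar f-\mathbb E\bar f\mid w\cdot y=t]$. This is a Gaussian smoothing of a Lipschitz function, so it is real analytic and its derivatives of each positive order are bounded. Since $|\xi|$ is independent of $z$, orthogonality says that $\mathbb E\psi(a|\xi|)=0$ for $|a|<1$. Differentiating at $a=0$ gives $\psi^{(k)}(0)=0$ for all $k$, so $\psi=0$.

As this holds for every $w$, all Hermite components of $\bar f$ of positive degree vanish. The same is then true of $f^*$, which is impossible because $f^*$ has a kink. ∎

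*Proof of Theorem 2.* (a) Let $\Delta=\Lambda_{\rm al}-\Lambda_{\rm opt}$. For large $N$, Theorem 1 shows that $J_N(F)\le J_N^{\rm opt}+\Delta/(4N)$ implies $NJ_N(F)<\Lambda_{\rm al}-\Delta/2$. Lemma 3 then bounds $D(F)$ below by a positive constant.

For any $N$, moving each $w_j$ to the nearest point of $S^*$ and using Lemma 1(c) gives
$$\sqrt{J_N(F)}\ge\sqrt{J_N^{\rm al}}-\sqrt2\,D(F).$$
Together with Lemma 5, this handles the finitely many remaining values of $N$.

(b) Linear independence gives $\mathcal G_k(S^*)=\{0\}$ for all $k$, so $\Lambda_{\rm al}=\mathbb E|\nabla f^*|^2+\frac12\sum_k\|T_k\|^2$.

We claim that $T_1$ has a nonzero traceless part. Since $g_1(b)=\mathbb E[t^2\mathbb 1_{t>b}]>0$, the Hessian of the cubic $T_1(x)$ has rank one at a point orthogonal to $w_2^*,\dots,w_m^*$ but not to $w_1^*$. If the traceless part vanished, then $T_1(x)=|x|^2(\ell\cdot x)$ for some $\ell\ne0$. Half the Hessian of this cubic has eigenvalues $2\ell\cdot x\pm|\ell||x|$, together with $\ell\cdot x$ repeated $d-2$ times. At least two of these are nonzero at every $x\ne0$, which proves the claim.

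Consider the tensors $\sum_{j=1}^3w_j^{\otimes3}$, for unit vectors with $w_1+w_2+w_3=0$. They are nonzero and traceless, so by irreducibility they span the traceless tensors of order three. One of them therefore has nonzero inner product with $T_1$. Let $G_1$ be the projection of $T_1$ onto it.

Since $z=\sigma(z+\sqrt\nu)-\sqrt\nu$, Lemma 4 gives students of width $m+3$ with $NJ_N\to\Lambda'<\Lambda_{\rm al}$. Apply Lemma 3 as in (a), with $\Delta=\Lambda_{\rm al}-\Lambda'$. ∎

### 5.4 Theorem 3

*Proof.* Orthonormality gives $\mathbb E|\nabla f^*|^2=|v^*|^2p$, $\|T_k\|^2=|v^*|^2g_k(b)^2$ and $\mathcal G_k(S^*)=\{0\}$. Also $\sum_kg_k(b)^2=\mathbb E[t^2\mathbb 1_{t>b}]=\kappa$. This gives $\Lambda_{\rm al}$.

The traceless part of $T_k$ has squared norm $g_k(b)^2\sum_{i,j}v_i^*v_j^*Z_{k+2}(w_i^*\cdot w_j^*)$, which tends to $\|T_k\|^2$ as $d\to\infty$. By dominated convergence only $k=0$ survives in the sum in (1), and $g_0(b)=\gamma(b)$. The claim about the ratio follows from $\gamma(b)\sim bp$ and $b^2/2\sim\log(1/p)$.

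To prove (2), fix $\eta>0$. Let $g(t)=0$ for $t\le b$ and $g(t)=t$ for $t\ge b+\eta$, with $g$ linear in between. Then $g'\ge0$, and
$$\kappa_\eta:=\mathbb E[tg]=\mathbb Eg'\ge\mathbb Eg^2,\qquad\kappa_\eta\to\kappa\ \text{ as }\eta\to0.$$
Take $\Psi=\sum_iv_i^*\,\mathcal Lg(\xi(w_i^*))$. Its summands are independent and have mean zero. Let $\bar\sigma(t)=\mathbb E\sigma(rt+\zeta_1/\sqrt N-b)$, whose derivative tends boundedly to $\mathbb 1_{t>b}$ almost everywhere. Independence, Lemma 2 and Lemma 1(a) give
$$\|\Psi\|^2\le|v^*|^2(2N\kappa_\eta+O(1)),\qquad NR_N=|v^*|^2(p+o(1)),$$
$$\mathbb E[\Psi\bar f]=|v^*|^2\,\mathbb E[g(t)\,t\,\bar\sigma'(t)]=|v^*|^2(\kappa_\eta+o(1)).$$
The error terms depend only on $N$, $b$ and $\eta$.

Now fix a student node with direction $w$, and write its activation as $\varphi(\xi')$ with $\xi'=\xi(w)$. Put $\xi=\xi(w_i^*)$, $\rho_i=w\cdot w_i^*$ and $s_i=\sqrt{1-\rho_i^2}$. We can write
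$$\xi'=\rho_i\xi+s_i\omega,\qquad\xi=\rho_i\xi'+s_i\omega',$$
with $\omega$ standard Gaussian and independent of $\xi$, and $\omega'$ standard Gaussian and independent of $\xi'$. Apply Lemma 2 with $\omega$ fixed, use $\xi'\cdot\nabla\varphi(\xi')=0$, and integrate by parts in $\omega'$:
$$\begin{aligned}\mathbb E[\mathcal Lg(\xi)\varphi(\xi')]&=\rho_i\,\mathbb E[g(\xi_1)\,\xi\cdot\nabla\varphi(\xi')]\\&=\rho_is_i\,\mathbb E[g(\xi_1)\,\omega'\cdot\nabla\varphi(\xi')]\\&=\rho_is_i^2\,\mathbb E[g'(\xi_1)\,\partial_1\varphi(\xi')].\end{aligned}$$
We have $0\le\partial_1\varphi\le\sqrt\nu\,(\sum_{a\ge2}\xi_a'^2)^{-1/2}$. This upper bound is independent of $\xi_1$ and has mean at most $\sqrt{\nu/(\nu-3)}$. So the last expectation lies between $0$ and $\kappa_\eta\sqrt{\nu/(\nu-3)}$.

Let $\theta=\angle(w,S^*)$. The nearest teacher direction contributes $\cos^2\theta\sin^4\theta\le\theta^2/4$ to $\sum_i\rho_i^2s_i^4$. The others contribute at most $\sin^2\theta$ in total. By Cauchy–Schwarz, for $\nu\ge23$,
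$$|\mathbb E[\Psi F]|\le\frac{\sqrt5}2\sqrt{\frac\nu{\nu-3}}\;\kappa_\eta|v^*|D(F)\le\frac65\kappa_\eta|v^*|D(F).$$
Substitute these bounds into
$$J_N(F)\ge R_N+\frac{(\mathbb E[\Psi\bar f]-|\mathbb E[\Psi F]|)_+^2}{\|\Psi\|^2}.$$
Choosing $\eta$ small and then $N_0$ large gives (2).

A student as in Section 3.4 is a function of the vectors $\xi(w_i^*)/|\xi(w_i^*)|$. By Lemma 2 and independence, it is orthogonal to $\Psi$ whenever its loss is finite. The same bound follows with $D=0$. ∎

### 5.5 Theorem 4

The derivative computed in Lemma 1(c) lies in $L^2$, and rotations act continuously on $L^2$. So $w\mapsto z(w)$ is $C^1$ into $L^2$. As $z$ has no atoms, the same holds for $(w,b)\mapsto\sigma(z(w)-b)$, and $J_N$ is $C^1$. The argument below applies to every solution of the gradient flow. Filters keep unit norm by scale invariance.

Let $\mu$ be the initial law of a spare node $(w,b)$. For a function $a(w,b)$, put
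$$F_a=\int a(w,b)\,\sigma(z(w)-b)\,d\mu,\qquad\|a\|_*^2=\int a^2(1+b^2)\,d\mu.$$

**Lemma 6 (Comparison).** *For each $\delta>0$ there is $C$, depending only on $\delta$ and the teacher, with the following property. If $n-m\ge CN(1+\|a\|_*^2)$, then with probability at least $1-\delta$,*
$$\sqrt{J_N(F_\tau)}\le\sqrt{J_N(F^\circ+F_a)}+\delta/\sqrt N\quad\text{for all }\tau\ge1.$$

*Proof.* Write $V=(c_0,v)$ and $U=(w,b)$. Let $\bar V$ agree with $V(0)$, except that $\bar v_j=a(w_j(0),b_j(0))/(n-m)$ on the spare nodes. Since $\|\sigma(z-b)\|^2\le1+b^2$, both
$$|\bar V-V(0)|^2\quad\text{and}\quad\|F_{\bar V,U(0)}-F^\circ-F_a\|^2$$
have expectation at most $\|a\|_*^2/(n-m)$. By Markov's inequality, with probability at least $1-\delta$ both are at most $\beta=2/(\delta CN)$. We take $C$ large enough that $\beta\le1$.

Lemma 4 with $P=0$ gives $J_N(F^\circ)\le C_0/N$ for all $N$. Along the flow, the integral of the squared speed is at most the initial loss. Hence for $\tau\le\tau_0$,
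$$\sum_j\Big(\angle(w_j(\tau),w_j(0))^2+(b_j(\tau)-b_j(0))^2\Big)\le\tau_0C_0/N.$$
By Lemma 1(c) and Cauchy–Schwarz,
$$\|F_{\bar V,U(\tau)}-F_{\bar V,U(0)}\|\le(|v^*|+1)\sqrt{3\tau_0C_0/N}.$$
The loss is convex in $V$, so
$$\frac{d}{d\tau}\frac12|V-\bar V|^2\le J_N(F_{\bar V,U(\tau)})-J_N(F_\tau).$$
Integrate over $[0,\tau_0]$ and use that $J_N(F_\tau)$ is nonincreasing. For all $\tau\ge\tau_0$ we get
$$\sqrt{J_N(F_\tau)}\le\sqrt{J_N(F^\circ+F_a)}+\sqrt\beta+(|v^*|+1)\sqrt{\frac{3\tau_0C_0}N}+\sqrt{\frac\beta{2\tau_0}}.$$
Choose $\tau_0\le1$ small, and then $C$ large. ∎

*Proof of Theorem 4.* (a) It suffices to find, for each $\delta'>0$ and all $N$, a function $a$ with
$$\|a\|_*^2=O(N^2),\qquad J_N(F^\circ+F_a)\le J_N^{\rm opt}+\delta'/N.\tag{6}$$
Indeed, $NJ_N^{\rm opt}$ is bounded, so Lemma 6 then gives the claim about the loss. Theorem 2(a) gives the claim about $D$, since we may assume $\delta\le c$.

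*Large $N$.* For $1\le k\le K$ take $d\lambda_k=Y_k(w)dw$, where $Y_k$ is the spherical harmonic of degree $k+2$ for which $G_k$ is the traceless part of $T_k$. By Lemma 4 and Theorem 1, we can fix $K$ so that $J_N(F^\circ-P)\le J_N^{\rm opt}+\delta'/(2N)$ for large $N$.

We now approximate $-P$ by some $F_a$. The harmonic $Y_k$ has parity $(-1)^k$, and $z(-w)=-z(w)$. Since the bias is symmetric under $\mu$,
$$\int Y_1z\,dw=2\int Y_1\,\sigma(z-b)\,d\mu.\tag{7}$$
For $k\ge2$,
$$\int Y_kz^kdw=2k(k-1)\int Y_k\int_0^\infty\sigma(z-b)\,b^{k-2}\,db\,dw.$$
Truncate the inner integral at $B=\sqrt{3\log N}$. By Hölder's inequality and Lemma 1(b), the $L^2$ error is at most a constant times
$$\|z^k\mathbb 1_{z>B}\|\le\|z^k\|_{L^{10}}\,\mathbb P(z>B)^{2/5}=O(N^{-3/5})=o(N^{-1/2}).$$
With respect to $\mu$, the truncated term has density proportional to $Y_k(w)b^{k-2}\mathbb 1_{0<b<B}/\gamma(b)$. Its squared norm $\|\cdot\|_*^2$ is $N^{3/2}(\log N)^{O(1)}$. This proves (6) for large $N$.

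*The remaining $N$.* Each node depends continuously on $(w,b)$ in $L^2$, and $\mu$ has full support. So each node is a limit of functions $F_a$ with bounded $a$. Constants are differences of two always-active nodes. These $F_a$ therefore approximate every student, which gives (6) for each of the finitely many remaining $N$.

(b) For large $N$ use only the term $k=1$. By (7), $F_a=-P$ for $a=-2Y_1$, which does not depend on $N$. The traceless part of $T_1$ is nonzero by the proof of Theorem 2(b). Lemma 4 thus gives $\lim NJ_N(F^\circ+F_a)<\Lambda_{\rm al}$.

By Lemma 6, width $n\ge CN$ keeps $NJ_N(F_\tau)$ below $\Lambda_{\rm al}$ by a fixed margin for all $\tau\ge1$. Lemma 3 then gives $D(F_\tau)\ge c$. Part (a) covers the finitely many remaining $N$, after enlarging $C$. ∎
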